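# STAGGERED ALPS: Optimally Accelerated Low Rank and Sparse Reconstruction with Half the Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix ALPS updates the low rank and the sparse component in turn, with a fresh gradient in between, but its analysis makes no use of this order. We ask what the order is worth. For any smooth convex loss and any two convex penalties, we give a memory-based method with the same pattern of operations. Its error after $N$ gradients matches, to leading order, the lower bound for smooth minimization with no penalties at all, although each penalty is visited only $N/2$ times. Per singular value decomposition, the guarantee is asymptotically eight times smaller than that of FISTA and four times smaller than that of OptISTA. No span method that updates both components simultaneously can match it, however many gradients it uses. For non-convex robust PCA, we find the exact local stability range of the Matrix ALPS memory.

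## I. Introduction

Separating a matrix into a low rank and a sparse part underlies background subtraction, hyperspectral imaging and robust data analysis. On large instances, the running time is usually governed by the number of singular value decompositions (SVDs). We study the following formulation.

**PROBLEM.** *Given a convex $f:\mathbb R^{m\times n}\to\mathbb R$ with $\beta$-Lipschitz gradient, and closed proper convex penalties $g_0,g_1$, minimize*
$$F(L,M):=f(L+M)+g_0(L)+g_1(M),\tag{1}$$
*using gradients of $f$ and proximal maps of $g_0$ and $g_1$.*

We assume that a minimizer $(L^\star,M^\star)$ exists, with value $F^\star$. For a starting pair $(L_{\rm in},M_{\rm in})$, put
$$R^2:=\|L_{\rm in}-L^\star\|^2+\|M_{\rm in}-M^\star\|^2 .$$
The main example is the penalized form of compressive principal component pursuit [3]. There $f(X)=\frac12\|y-\mathcal AX\|_2^2$ and $\beta=\|\mathcal A\|^2$, while $g_0$ and $g_1$ are multiples of the nuclear and $\ell_1$ norms. Each proximal step for $g_0$ costs one SVD.

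SpaRCS [2] updates both components from the same residual. Matrix ALPS, due to Kyrillidis and Cevher [1], follows the pattern

> gradient, low rank step, gradient, sparse step,

and applies memory after each of the two steps. Yet the recursion in [1, Theorem 2] bounds both new errors by the old ones. It cannot distinguish the two orders, and it deteriorates as the momentum grows. This suggests our question: *does alternation make a method with memory faster, and by how much?*

### A. Simultaneous updates

As a function of the pair $(L,M)$, the loss is $2\beta$-smooth. After $i$ iterations, and hence $i$ SVDs, FISTA [4] guarantees an error of about $4\beta R^2/i^2$. The optimized gradient method (OGM) [5] halves Nesterov's constant for smooth problems, and Drori [6] proved it optimal. OptISTA [7] obtains the same gain for composite problems, which gives about $2\beta R^2/i^2$ for (1). Proximal OGM comes close to this [8]. OptISTA is exactly optimal when the penalty is a single black box that is called once per gradient.

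### B. Alternating updates

For least-squares losses, Chambolle and Pock [9] accelerate two-block alternating descent with full block step sizes. In the worst case over $\mathcal A$, their bound is about $2\beta R^2/i^2$; it is smaller when $\mathcal A$ is close to an isometry. Accelerated alternating minimization for smooth objectives is studied in [10], [11]. Ang and Gillis [12] place the extrapolation as in [1], as a heuristic for nonnegative matrix factorization.

### C. Contributions

- We introduce Staggered ALPS, which reaches error $\beta R^2/\big(2(i-5/8)^2\big)$ with $i$ SVDs and $2i$ gradients. This is asymptotically optimal in the number of gradients, even if both penalties vanish.
- We prove that every span method with simultaneous updates has worst-case error at least $\pi^2\beta R^2/\big(16(i+2)^2\big)$ after $i$ SVDs. Since $\pi^2/16>1/2$, alternation is necessary for our rate.
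- For non-convex robust PCA, we show that the memory of [1] slows down simultaneous updates locally. It accelerates alternating updates, and the largest momentum that is always stable is $1/2$.

Section II describes the algorithm and Section III gives its guarantee. Section IV contains the lower bounds, and Section V treats the non-convex iteration. Proofs are in the Appendix.

**Notation:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm on matrices, and $\operatorname{prox}_{\mu g}(V):=\arg\min_P\{g(P)+\|P-V\|^2/(2\mu)\}$. After dividing $F$ by $\beta$, we take $\beta=1$ in the algorithm and the proofs. For $t\ge0$, set
$$a_t=\frac t2,\qquad b_t=\frac{t(t+1)}4,\qquad \gamma_t=t+\frac12,\qquad \mu_t=\frac{\gamma_t^2}{2b_{t+1}},$$
and let $b_{-1}=0$. These weights satisfy
$$b_t=b_{t-1}+a_t=a_ta_{t+1},\qquad \gamma_t=a_t+a_{t+1}=b_{t+1}-b_{t-1}.\tag{2}$$
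Terms with coefficient zero are omitted. At step $t$, the *active* component is $j=t\bmod 2$.

## II. The Staggered ALPS Algorithm

The even iterates $P_t$ estimate the low rank component, and the odd iterates estimate the sparse one. The memory is held in two accumulators $Z^0$ and $Z^1$.

> **Algorithm 1: Staggered ALPS**
>
> **Initialize:** $G_0\leftarrow\nabla f(L_{\rm in}+M_{\rm in})$, $\;Z^0\leftarrow L_{\rm in}-G_0/4$, $\;Z^1\leftarrow M_{\rm in}-G_0/4$.
>
> **For** $t=0,1,2,\dots$, with $j=t\bmod 2$:
>
> *Gradient step (skipped for $t=0$):*
>
> 1. $Q_t\leftarrow\big(b_{t-1}C_{t-1}+a_t(Z^0+Z^1)\big)/b_t$
> 2. $G_t\leftarrow\nabla f(Q_t)$, $\;C_t\leftarrow Q_t-G_t$
> 3. $Z^0\leftarrow Z^0-a_tG_t$, $\;Z^1\leftarrow Z^1-a_tG_t$
>
> *Proximal step:*
>
> 4. $V_t\leftarrow\big(b_{t-1}P_{t-2}+\gamma_tZ^j\big)/b_{t+1}$
> 5. $P_t\leftarrow\operatorname{prox}_{\mu_tg_j}(V_t)$, $\;U_t\leftarrow(V_t-P_t)/\mu_t$
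> 6. $Z^j\leftarrow Z^j-\gamma_tU_t$
>
> **Output at any $t\ge1$:** $P_{t-1}$ for the inactive component, and for the active one
> $$\widehat P_t:=\frac{(t+2)P_t+(t-1)P_{t-2}}{2t+1}.$$

Every gradient enters both accumulators, but each accumulator meets its penalty only at every second step. The two components are therefore half a sweep apart, and $\widehat P_t$ brings them to the same time.

The step sizes $\mu_t$ are less than $2$ and tend to $2$. The number of iterations need not be known in advance. If we stop at odd $t$, the low rank output is itself the result of singular value thresholding.

## III. Optimal Convergence Guarantees

**Theorem 1.** *Stop Algorithm 1 at step $t=N-1$, where $N\ge2$. It has then used $N$ gradients and $N$ proximal steps in total, and its output satisfies*
$$F(\widehat L,\widehat M)-F^\star\le\frac{2\beta R^2}{(N-5/4)^2}.$$
*In particular, after $i$ proximal steps for each penalty, the error is at most $\beta R^2/\big(2(i-5/8)^2\big)$.*

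The table compares the constants $c$ in bounds of the form $(c+o(1))\beta R^2/i^2$, where $i$ counts SVDs.

| Method | Order | Gradients per SVD | Loss | $c$ |
|---|---|---|---|---|
| FISTA [4] | simultaneous | 1 | smooth convex | $4$ |
| OptISTA [7] | simultaneous | 1 | smooth convex | $2$ |
| Chambolle–Pock [9] | alternating | 2 | least squares | $2$ |
| Algorithm 1 | alternating | 2 | smooth convex | $1/2$ |

For the same guarantee, Algorithm 1 asymptotically uses as many gradients as OptISTA and half as many SVDs. FISTA needs $\sqrt2$ times as many gradients and $2\sqrt2$ times as many SVDs.

The constant in Theorem 1 cannot be lowered. Drori [6] proves the following for every deterministic method making $N$ first-order oracle calls, in sufficiently large dimension. There is a $\beta$-smooth convex $f$, with a minimizer $X^\star$ within distance $D$ of the start, on which the error is at least $\beta D^2/(2\theta_N^2)$. Here $\theta_N\sim N/\sqrt2$ is the last OGM coefficient. Start from zero and take $g_0=g_1=0$ and $L^\star=M^\star=X^\star/2$. Then $R^2\le D^2/2$, so the error is at least $(2-o(1))\beta R^2/N^2$.

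The proof of Theorem 1 has three parts.

### A. Centering the problem

Write $P^{\star0}=L^\star$, $P^{\star1}=M^\star$, $X^\star=L^\star+M^\star$ and $\Lambda=-\nabla f(X^\star)$. Optimality gives $\Lambda\in\partial g_l(P^{\star l})$ for $l=0,1$. Define
$$\tilde f(X)=f(X^\star+X)-f(X^\star)+\langle\Lambda,X\rangle,$$
$$\tilde g_l(P)=g_l(P^{\star l}+P)-g_l(P^{\star l})-\langle\Lambda,P\rangle .$$
These functions are nonnegative and vanish at zero. The objective (1) built from them equals $F(L^\star+L,M^\star+M)-F^\star$.

**Lemma 1** (Centering). *Run Algorithm 1 on $\tilde f,\tilde g_0,\tilde g_1$ from $(L_{\rm in}-L^\star,M_{\rm in}-M^\star)$. Its iterates are $\tilde P_t=P_t-P^{\star j}$.*

We may therefore assume that $f,g_0,g_1\ge0$, that all three vanish at zero, and that $L^\star=M^\star=0$. We do so for the rest of this section.

The proof of Lemma 1 also explains the staggering. Each accumulator carries a multiple of $\Lambda$, which the gradient steps build up and its own proximal step reverses. When one accumulator carries a multiple of size about $t/2$, the other carries only $1/4$.

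### B. Energy decrease

Let $\phi_t:=f(Q_t)-\frac12\|G_t\|^2$. Let $\widehat Z^0_t,\widehat Z^1_t$ be the accumulators that would result if Step 6 subtracted $a_tU_t$ in place of $\gamma_tU_t$. Put
$$\rho_t^2:=b_t\|U_t\|^2+\|\widehat Z_t^0\|^2+\|\widehat Z_t^1\|^2 .$$

**Lemma 2** (Energy). *The initial accumulators satisfy $\|Z^0\|^2+\|Z^1\|^2\le R^2$. For $t\ge1$,*
$$b_t\big[\phi_t+g_j(\widehat P_t)+g_{1-j}(P_{t-1})\big]\le\tfrac12\big(R^2-\rho_t^2\big).$$

The treatment of the gradient step follows the Lyapunov analysis of OGM [5], [13]. The treatment of the proximal step follows Güler's second method [14].

### C. Synchronizing the components

Lemma 2 controls the loss near $C_t$, whereas we need it at $\widehat X_t:=\widehat P_t+P_{t-1}$. An exact identity connects the two points. Let $S_{\rm in}$ be the initial value of $Z^0+Z^1$, and let $\widehat S_t:=\widehat Z^0_t+\widehat Z^1_t$.

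**Lemma 3** (Conservation). *For $t\ge1$,*
$$b_t\big(\widehat X_t-C_t+U_t\big)=\tfrac14\big(S_{\rm in}-\widehat S_t\big).$$

Thus $\widehat X_t-C_t$ is close to $-U_t$. The resulting increase in the loss is paid for, to leading order, by the term $b_t\|U_t\|^2$ in $\rho_t^2$.

## IV. Limits of Simultaneous Updates

A *span method* starts from zero. Each of its queries lies in the linear span of the gradients and proximal points returned so far, and so do both components of its output. Its proximal step sizes are arbitrary.

The method is *simultaneous* if its proximal queries come in rounds, one query per penalty, with both chosen before either is answered. FISTA and OptISTA are simultaneous span methods.

**Theorem 2.** *Let $i\ge1$, $mn\ge2i+1$ and $f(X)=\frac12\|X\|^2$. For each statement below, there are indicator functions $g_0,g_1$ of compact convex sets for which it holds, with any number of gradient evaluations allowed.*

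1. *After $i$ rounds, every simultaneous span method has*
$$F(\widehat L,\widehat M)-F^\star\ge\frac{\pi^2R^2}{16(i+2)^2}.$$
2. *After $i$ proximal steps for $g_0$ and any number for $g_1$, every span method has*
$$F(\widehat L,\widehat M)-F^\star\ge\frac{\pi^2R^2}{64(i+1)^2}.$$

For $i\ge25$, the first lower bound exceeds the upper bound of Theorem 1. The second shows that, asymptotically, no span method can reduce our number of $g_0$-steps by a factor larger than $\sqrt{32}/\pi\approx1.8$. The construction splits a chain between two oracles, as in [15], with weights chosen to separate the two constants.

## V. Memory in the Non-Convex Iteration

We return to the rank and sparsity constraints of [1]. Let $Y=L^\star+M^\star$, where $L^\star$ has rank exactly $k$ and $M^\star$ has exactly $s$ nonzero entries. Write $\mathcal P_k$ and $\mathcal P_{\Sigma_s}$ for the best rank-$k$ and best $s$-sparse approximations.

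With the identity as measurement operator, unit steps, and no restriction of the gradient to active sets, Matrix ALPS becomes
$$\begin{aligned}
L_{i+1}&=\mathcal P_k(Y-Q^M_i),&Q^L_{i+1}&=L_{i+1}+\tau(L_{i+1}-L_i),\\
M_{i+1}&=\mathcal P_{\Sigma_s}(Y-Q^L_{i+1}),&Q^M_{i+1}&=M_{i+1}+\tau(M_{i+1}-M_i).
\end{aligned}\tag{3}$$
Its simultaneous version uses $Q_i^L$ in the update of $M_{i+1}$.

Let $r_{\rm alt}(\tau)$ and $r_{\rm sim}(\tau)$ be the spectral radii of the two Jacobians at the solution. A spectral radius below one gives local linear convergence at every rate above it. Let $\mathcal T$ be the tangent space of the rank-$k$ matrices at $L^\star$, and let $\Omega$ be the support of $M^\star$. Define $\theta$ by the operator norm $\cos\theta=\|\mathcal P_{\mathcal T}\mathcal P_\Omega\|_{\rm op}$.

**Theorem 3.** *Let $0<\theta<\pi/2$ and $\tau\ge0$.*

1. *$r_{\rm sim}(\tau)\ge(1+\tau)\cos\theta$, with equality at $\tau=0$.*
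2. *$r_{\rm alt}(\tau)<1$ if and only if $\tau(2\tau+1)\cos^2\theta<1$.*
3. *Let $q=4\cos^2\frac{\pi+\theta}3$ and $\tau=q/(3-q)$. Then $r_{\rm alt}(\tau)=q=1-2\theta/\sqrt3+O(\theta^2)$.*

So $\tau\le1/2$ is stable at every angle, and no larger value is. Without memory, (3) has rate $\cos^2\theta$. Tuned memory therefore reduces the local iteration count per digit from order $\theta^{-2}$ to order $\theta^{-1}$.

Theorem 3 describes the rule of [1], not the fastest local scheme: for two subspaces, relaxed projections achieve $(1-\sin\theta)/(1+\sin\theta)$ [16].

## VI. Conclusions

With suitable memory, the alternating pattern of Matrix ALPS handles two convex penalties at the optimal rate of smooth minimization, using one proximal step per gradient. Simultaneous span methods cannot match its number of proximal steps.

The gains in the convex case are constant factors in worst-case bounds, and we report no experiments. The lower bounds concern general losses and penalties, not the nuclear and $\ell_1$ norms in particular. Under rank and sparsity constraints, our result is only local.

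## Appendix

### A. Proof of Lemma 1

Mark the quantities of the centered run with tildes. We show by induction that
$$Q_t=\tilde Q_t+X^\star,\qquad G_t=\tilde G_t-\Lambda,\qquad C_t=\tilde C_t+X^\star+\Lambda,$$
$$P_t=\tilde P_t+P^{\star j},\qquad U_t=\tilde U_t+\Lambda,\qquad Z^l=\tilde Z^l+P^{\star l}+o^l\Lambda .$$
The offsets $(o^j,o^{1-j})$ are claimed to be $(\gamma_t/2,\,1/4)$ just before proximal step $t$, and $(-\gamma_t/2,\,1/4)$ just after it. Initially $G_0=\tilde G_0-\Lambda$, so both offsets equal $1/4=\gamma_0/2$.

*Proximal step.* Step 4 and the definition of $\mu_t$ give $V_t=\tilde V_t+P^{\star j}+\mu_t\Lambda$. Since $\partial\tilde g_j(P)=\partial g_j(P^{\star j}+P)-\Lambda$, the claims for $P_t$ and $U_t$ follow. Step 6 lowers $o^j$ by $\gamma_t$.

*Gradient step.* For $t\ge1$, the offsets entering Step 1 sum to $1/4-\gamma_{t-1}/2=-(t-1)/2$. The coefficient of $\Lambda$ in $b_t(Q_t-\tilde Q_t)$ is therefore
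$$b_{t-1}-a_t(t-1)/2=0 .$$
This proves the claims for $Q_t$, $G_t$ and $C_t$. Step 3 raises both offsets by $a_t$. They become $1/4+a_t=\gamma_t/2$ for component $j$, and $a_t-\gamma_{t-1}/2=1/4$ for the other. ∎

### B. Proof of Lemma 2

For convex $f$ with $1$-Lipschitz gradient, [17, Theorem 2.1.5] gives
$$f(Q')\ge f(Q)+\langle\nabla f(Q),Q'-Q\rangle+\tfrac12\|\nabla f(Q')-\nabla f(Q)\|^2 .$$
Take $Q=Q_t$, first with $Q'=0$ and then, for $t\ge2$, with $Q'=Q_{t-1}$. Rearranging,
$$\phi_t\le\langle G_t,C_t\rangle,\qquad \phi_t-\phi_{t-1}\le\langle G_t,C_t-C_{t-1}\rangle.\tag{4}$$

Write $\|Z\|^2=\|Z^0\|^2+\|Z^1\|^2$. Define the energies just before and just after proximal step $t$, each with the accumulators current at that moment:
$$\begin{aligned}
E_t^-&=b_t\phi_t+b_{t-1}g_j(P_{t-2})+b_tg_{1-j}(P_{t-1})+\tfrac12\|Z\|^2,\\
E_t^+&=b_t\phi_t+b_{t+1}g_j(P_t)+b_tg_{1-j}(P_{t-1})+\tfrac12\|Z\|^2 .
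\end{aligned}$$

*Initialization.* Cocoercivity gives $\langle G_0,L_{\rm in}+M_{\rm in}\rangle\ge\|G_0\|^2$. Hence
$$2E_0^-=R^2-\tfrac12\langle G_0,L_{\rm in}+M_{\rm in}\rangle+\tfrac18\|G_0\|^2\le R^2 .$$

*Gradient step.* Let $S_{t-1}$ be the value of $Z^0+Z^1$ after step $t-1$. Steps 1 and 2 give
$$b_tC_t-b_{t-1}C_{t-1}=a_tS_{t-1}-b_tG_t.\tag{5}$$
Adding the inequalities (4) with weights $a_t$ and $b_{t-1}$, we obtain
$$b_t\phi_t-b_{t-1}\phi_{t-1}\le a_t\langle G_t,S_{t-1}\rangle-b_t\|G_t\|^2 .$$
Step 3 changes $\frac12\|Z\|^2$ by $-a_t\langle G_t,S_{t-1}\rangle+a_t^2\|G_t\|^2$. The penalty terms of $E_{t-1}^+$ and $E_t^-$ coincide, and $a_t^2\le b_t$. Thus $E_t^-\le E_{t-1}^+$.

*Proximal step.* Let $Z^j$ denote the active accumulator before Step 6, and put $\Xi_t:=Z^j-\frac{\gamma_t}2U_t$. Steps 4 and 5 give
$$b_{t+1}P_t-b_{t-1}P_{t-2}=\gamma_t\Xi_t.\tag{6}$$
We have $U_t\in\partial g_j(P_t)$. Add the subgradient inequalities at the points $P_{t-2}$ and $0$, with weights $b_{t-1}$ and $\gamma_t$:
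$$b_{t+1}g_j(P_t)-b_{t-1}g_j(P_{t-2})\le\gamma_t\langle U_t,\Xi_t\rangle=\tfrac12\|Z^j\|^2-\tfrac12\|Z^j-\gamma_tU_t\|^2 .$$
Thus $E_t^+\le E_t^-$, and all the energies are at most $R^2/2$.

*Interpolation.* Let $\lambda=a_t/\gamma_t$. By (2) and the definition of $\widehat P_t$,
$$\lambda b_{t+1}+(1-\lambda)b_{t-1}=b_t,\qquad \lambda b_{t+1}P_t+(1-\lambda)b_{t-1}P_{t-2}=b_t\widehat P_t.\tag{7}$$
Since $\lambda(1-\lambda)\gamma_t^2=a_ta_{t+1}=b_t$, we also have
$$\lambda\|Z^j-\gamma_tU_t\|^2+(1-\lambda)\|Z^j\|^2=\|Z^j-a_tU_t\|^2+b_t\|U_t\|^2 .$$
Insert these identities into $\lambda E_t^++(1-\lambda)E_t^-\le R^2/2$, and use the convexity of $g_j$. ∎

### C. Proof of Lemma 3

At $t=0$ both sides vanish, since $b_0=0$ and $\widehat S_0=S_{\rm in}$. We compare their increments for $t\ge1$.

Equations (6) and (7), used at $t$ and at $t-1$, give
$$b_t\widehat P_t=b_{t-1}P_{t-2}+a_t\Xi_t,\qquad b_tP_{t-1}=b_{t-1}\widehat P_{t-1}+a_t\Xi_{t-1}.$$
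Hence $b_t\widehat X_t-b_{t-1}\widehat X_{t-1}=a_t(\Xi_t+\Xi_{t-1})$. Steps 3 and 6 show that
$$\Xi_t+\Xi_{t-1}=S_{t-1}-a_tG_t-\tfrac{\gamma_t}2U_t+\tfrac{\gamma_{t-1}}2U_{t-1}.$$
Using (5), the increment of the left-hand side of the lemma is
$$(b_t-a_t^2)G_t+\Big(b_t-\frac{a_t\gamma_t}2\Big)U_t+\Big(\frac{a_t\gamma_{t-1}}2-b_{t-1}\Big)U_{t-1}=\frac{a_t}4\big(2G_t+U_t+U_{t-1}\big).$$

For the right-hand side, note that $\widehat S_t=S_t+a_{t+1}U_t$ and $S_t=S_{t-1}-2a_tG_t-\gamma_tU_t$. Therefore
$$\widehat S_t-\widehat S_{t-1}=-a_t(2G_t+U_t+U_{t-1}).$$
The two increments agree. ∎

### D. Proof of Theorem 1

By Lemma 1 we may work with the centered problem. Write $b=b_t$ and $\rho=\rho_t$. Smoothness gives, for every $X$,
$$f(X)\le\phi_t+\tfrac12\|X-C_t\|^2.\tag{8}$$
Taking $X=C_t$ shows that $\phi_t\ge0$. Lemma 2 then implies $\rho\le R$.

The first part of Lemma 2 gives $\|S_{\rm in}\|\le\sqrt2R$. By Lemma 3 and the Cauchy–Schwarz inequality,
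$$b\|\widehat X_t-C_t\|\le b\|U_t\|+\frac{\big(\|\widehat Z^0_t\|^2+\|\widehat Z^1_t\|^2\big)^{1/2}+R}{\sqrt8}\le\sqrt{b+\tfrac18}\;\rho+\frac R{\sqrt8}.$$
Combine this with Lemma 2 and with (8) at $X=\widehat X_t$:
$$F(\widehat L,\widehat M)-F^\star\le\frac{R^2-\rho^2}{2b}+\frac{\big(\sqrt{b+1/8}\,\rho+R/\sqrt8\big)^2}{2b^2}.$$
The right-hand side is a polynomial in $\rho$ with nonnegative coefficients. It is therefore at most its value at $\rho=R$, which is
$$\frac{R^2}{2\big(\sqrt{b+1/8}-\sqrt{1/8}\big)^2}=\frac{2R^2}{\big(\sqrt{t^2+t+1/2}-1/\sqrt2\big)^2}\le\frac{2R^2}{(t-1/4)^2}.$$
Substitute $t=N-1$ and restore the factor $\beta$. ∎

### E. Proof of Theorem 2

*The instance.* Fix $T\ge2$ and orthonormal matrices $B_1,\dots,B_T$. Let $\mathcal V_l$ be the span of the first $l$ of them. Put
$$\vartheta=\frac{\pi}{2T+2},\qquad \sigma_t=\sin t\vartheta,\qquad c_t=\sqrt{\sigma_{t+1}/\sigma_t},\qquad d_t=1/c_t .$$
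Let $H_0=c_1B_1$ and $H_t=(-1)^t(d_tB_t+c_{t+1}B_{t+1})$ for $1\le t\le T$, with the last term omitted for $t=T$. Let $g_l$ be the indicator of
$$\mathcal C_l=\Big\{\sum_{t\equiv l\ (\mathrm{mod}\ 2)}w_tH_t\;:\;w_0=1,\ \ 0\le w_t\le1\Big\}.$$
A feasible pair has $2F=\sum_{t=1}^T(c_tw_{t-1}-d_tw_t)^2$.

*What a span method can reach.* The $H_t$ of equal parity are orthogonal, so projection onto $\mathcal C_l$ acts on each $w_t$ separately. If the query lies in $\mathcal V_h$, the projection has $w_t=0$ for $t>h$, and so lies in $\mathcal V_{h+1}$. Gradients do not enlarge the span.

After $i$ simultaneous rounds, the span therefore lies in $\mathcal V_i$. Projection onto $\mathcal C_1$ preserves each $\mathcal V_{2h}$, so after $i$ calls to $g_0$, in any order, the span lies in $\mathcal V_{2i}$.

Take $T=i+1$ for part 1 and $T=2i+1$ for part 2. In both cases the output lies in $\mathcal V_{T-1}\times\mathcal V_{T-1}$. It is either infeasible, in which case its error is infinite, or it has $w_T=0$.

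*The value of the output.* Let $q_t=(\sigma_t\sigma_{t+1})^{-1/2}$. When $w_T=0$, two telescoping sums give
$$\sum_{t=1}^Tq_t(c_tw_{t-1}-d_tw_t)=\frac1{\sin\vartheta},\qquad \sum_{t=1}^Tq_t^2=\sum_{t=1}^T\frac{\cot t\vartheta-\cot(t+1)\vartheta}{\sin\vartheta}=\frac{\cos\vartheta}{\sin^2\vartheta}.$$
By Cauchy–Schwarz, $2F(\widehat L,\widehat M)\ge1/\cos\vartheta\ge1$.

*The optimal value.* Every feasible pair has squared norm at most
$$D^2:=\sum_{t=1}^T(c_t^2+d_t^2)=\sum_{t=1}^T\frac{\sigma_{t+1}+\sigma_{t-1}}{\sigma_t}+\frac{\sigma_T}{\sigma_{T+1}}=(2T+1)\cos\vartheta .$$
Hence $R\le D$. Choosing all $w_t=1$ gives $2F^\star\le D^2-2T$. Therefore
$$2\big(F(\widehat L,\widehat M)-F^\star\big)\ge2T+1-D^2=\frac{1-\cos\vartheta}{\cos\vartheta}\,D^2\ge\frac{\vartheta^2}2R^2 .$$
Substituting the two values of $T$ proves both parts. ∎

### F. Proof of Theorem 3

The map $\mathcal P_k$ is smooth near $L^\star$, with derivative $\mathcal P_{\mathcal T}$ at $L^\star$. The map $\mathcal P_{\Sigma_s}$ equals $\mathcal P_\Omega$ near $M^\star$.

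For $\nu\ne0$, put $\chi=1+\tau-\tau/\nu$. The number $\nu$ is an eigenvalue of the Jacobian of (3) exactly when
$$\nu\,\Delta_L=-\chi\,\mathcal P_{\mathcal T}\Delta_M,\qquad \Delta_M=-\chi\,\mathcal P_\Omega\Delta_L$$
has a nonzero complex solution. Eliminating $\Delta_M$, this means that $\nu=c^2\chi^2$ for some nonzero eigenvalue $c^2$ of $\mathcal P_{\mathcal T}\mathcal P_\Omega\mathcal P_{\mathcal T}$. We take $c>0$; its largest value is $\cos\theta$. In the simultaneous version, the second equation has $\nu\Delta_M$ on the left, and the condition becomes $\nu=\pm c\chi$.

*Part 1.* The equation $\nu=-c\chi$ reads $\nu^2+c(1+\tau)\nu-c\tau=0$. Its negative root has modulus at least $c(1+\tau)$. At $\tau=0$ the nonzero eigenvalues are $\pm c$.

*Part 2.* Setting $z=c\chi$, the nonzero eigenvalues of (3) are the squares of the nonzero roots of
$$p_c(z)=z^3-c(1+\tau)z^2+c\tau .$$
By the Schur–Cohn criterion, a real cubic $p(z)=z^3+e_2z^2+e_1z+e_0$ has all its roots in the open unit disc if and only if
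$$p(1)>0,\qquad p(-1)<0,\qquad 1-e_0^2>|e_1-e_0e_2| .$$
For $p_c$ these conditions read $1-c>0$, $\;1+c>0$ and $c^2\tau(2\tau+1)<1$. The largest $c$ is the binding one.

*Part 3.* The triple angle formula gives
$$\cos^2\theta=\frac{q(3-q)^2}4=\frac{27\tau}{4(1+\tau)^3}.$$
The minimum of $p_c$ on $[0,\infty)$ is $c\tau-\frac4{27}c^3(1+\tau)^3$. It is nonnegative for $c\le\cos\theta$ and zero for $c=\cos\theta$. Thus $p_c$ has one negative root $-u$, together with a conjugate or double pair of squared modulus
$$c\tau/u=u^2+c(1+\tau)u\ge u^2 .$$
The relation $c=u^3/\big(\tau-(1+\tau)u^2\big)$ shows that $u$ increases with $c$, and so does this squared modulus. At $c=\cos\theta$, the pair is the double root $\frac23c(1+\tau)$, whose square is $q$. Hence $r_{\rm alt}(\tau)=q$. The stated expansion is the Taylor series of $q$ at $\theta=0$. ∎
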